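# A binding transition for the secular coefficients of a Coulomb gas with a test charge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schomerus (2008) computed the mean of the elementary symmetric functions $a_n$ of $N$ unit charges on a circle, in the presence of one fixed test charge $\xi$, at inverse temperature $\beta=2$. I study the random variables $a_n$ themselves, for every fixed $\beta>0$ and $\xi>-1/\beta$, as $n\to\infty$ with $N\ge2n$. They undergo a transition at an explicit charge $\xi_c(\beta)$, with $\xi_c(2)=1$. Below $\xi_c$ I find the exact order of $|a_n|$ in probability. At $\xi_c$ the fluctuations of $\log|a_n|$ are half-normal. Above $\xi_c$ they are normal, and the suitably normalized sequence of coefficients converges to a continuous random profile, which in the bulk is the Fourier transform of the Hua–Pickrell stochastic zeta function.

## 1. Purpose and results

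In [1], Schomerus considered $N$ unit charges at positions $z_i=e^{\mathrm it_i}$ together with a test charge $\xi$, which can be placed at $1$. At inverse temperature $\beta$ the density of this gas is

$$\mathcal P\propto\prod_{i<j}|z_i-z_j|^{\beta}\prod_i|1-z_i|^{\beta\xi}.\tag{1}$$

It is normalizable exactly when $\xi>-1/\beta$. The secular coefficients $a_n$ are defined by

$$X_N(z)=\prod_{i=1}^N(1-zz_i)=\sum_{n=0}^N(-1)^na_nz^n .$$

They satisfy $|a_n|=|a_{N-n}|$. The result of [1], which settled a surmise in [2], is that for $\beta=2$ and $\xi\ge0$

$$\langle a_n\rangle=(-1)^n\binom Nn\frac{(\xi)_n}{(N-n+1+\xi)_n},\tag{2}$$

where $(x)_n$ is the rising factorial. For $\xi>0$ and $N\ge2n$ this is of order $n^{\xi-1}$.

Extensions of (2) to other $\beta$ and to higher moments belong to the theory of Selberg integrals and Jack polynomials [3]. Much is also known about the *values* of $X_N$ in the gas (1). This includes the law of $X_N(1)$ [4], the microscopic limit near the test charge [5], and joint moments [6, 7]. The distributional results that I know for *coefficients* of growing index concern $\xi=0$ only. In that case Najnudel, Paquette and Simm [8] found the order of $|a_n|$ for $\beta\ge2$, and limit laws for $n$ small compared with $N$ were obtained in [8–10].

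Here I treat the coefficients in the presence of the test charge. Put $\theta=2/\beta$ and

$$(\xi_c,\kappa)=\begin{cases}\big(\tfrac{1+\theta}2,\ 0\big),&\beta>2,\\ \big(1,\ \tfrac14\big),&\beta=2,\\ \big(\sqrt\theta,\ \tfrac34\sqrt\theta\big),&\beta<2.\end{cases}$$

For sequences of random variables, $A=O_P(B)$ means that $A/B$ is tight. The notation $A\asymp B$ means that both $A/B$ and $B/A$ are tight.

**Theorem 1.** *Fix $\beta>0$ and $\xi>-1/\beta$. Let $n\to\infty$, with any $N=N(n)\ge2n$. If $\xi<\xi_c$, then*

$$|a_n|\asymp n^{\xi_c-1}(\log n)^{-\kappa}.$$

*If $\xi\ge\xi_c$, then, with $\mathcal N$ a standard real normal variable,*

$$\frac{\log|a_n|-(\xi-1)\log n}{\sqrt{\beta^{-1}\log n}}\ \xrightarrow{\ \mathrm{law}\ }\ \begin{cases}|\mathcal N|,&\xi=\xi_c,\\ \mathcal N,&\xi>\xi_c.\end{cases}$$

In the setting of [1], the exponent $\xi-1$ of the mean therefore describes a typical configuration only for $\xi\ge1$. For $0<\xi<1$ the mean decays as a power of $n$, while $|a_n|$ is of order $(\log n)^{-1/4}$.

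Above $\xi_c$ the coefficients can be described jointly. Consider two regimes as $N\to\infty$:

- *bulk:* $\nu=N$, $D=X_N(1)$, $I=(0,1)$;
- *edge:* $\nu\to\infty$ with $\nu/N\to0$, $D=X_N(e^{-1/\nu})$, $I=(0,\infty)$.

Let $F_N$ be the piecewise linear function with $F_N(n/\nu)=(-1)^n\nu a_n/D$, where $a_n=0$ for $n>N$. I use the following result of Li and Valkó [5, Corollary 15], with their $\delta$ equal to $\beta\xi/2$. For $\beta>0$ and $\xi>-1/\beta$,

$$X_N(e^{\mathrm i\lambda/N})/X_N(1)\to e^{\mathrm i\lambda/2}\zeta(\lambda)\tag{3}$$

in law, locally uniformly in $\lambda\in\mathbb C$. Here $\zeta$ is the Hua–Pickrell stochastic zeta function, a random entire function whose zeros are real.

**Theorem 2.** *Fix $\beta>0$ and $\xi>\xi_c$. In both regimes $F_N$ converges in law, locally uniformly on $I$, to a random function $F$. This function is locally Hölder continuous with every exponent below $\min(1,\xi-\xi_c)$, and $F(x)\neq0$ almost surely for each $x\in I$. Its law is determined by the following identities in law between processes:*

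$$\int_0^1F(x)e^{\mathrm i\lambda x}\,dx=e^{\mathrm i\lambda/2}\zeta(\lambda),\qquad\lambda\in\mathbb R\quad(\text{bulk}),\tag{4}$$

$$\int_0^\infty F(x)e^{-yx}\,dx=y^{-\xi}\exp\Big(\sqrt\theta\int_0^\infty\frac{e^{-yu}-e^{-u}}{\sqrt u}\,dB_u\Big),\qquad y>1\quad(\text{edge}).\tag{5}$$

*Here $B$ is a complex Brownian motion with $\mathbb E|B_u|^2=u$.*

*The threshold is sharp: if $-1/\beta<\xi\le\xi_c$ and $n/\nu\to x\in I$, then $|F_N(n/\nu)|\to\infty$ in probability.*

For $\xi<\xi_c$ I obtain the order of $|a_n|$ and do not claim a limit law.

The proof replaces the deterministic Szegő recursion of [1] by a random one (section 2). The main step compares a single coefficient, from above and below, with the norm of a Gaussian exponential (section 3). This follows the strategy of [8], but has to accommodate the drift caused by the test charge.

The squared norm is the partition function of a log-correlated energy landscape with an added logarithmic potential (section 4). A binding transition in such landscapes is known in the physics literature [11, 12], and its location is the Seiberg bound of Liouville theory [13]. The new point is that it governs the individual coefficients of the finite gas. Section 5 derives the profiles.

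## 2. Reformulation in terms of random orthogonal polynomials

Under a probability measure $\mathbb P_0$, let $\alpha_0,\alpha_1,\dots$ and $\eta$ be independent and rotation invariant, with $|\eta|=1$ and

$$\mathbb P_0(|\alpha_k|^2>x)=(1-x)^{b_k},\qquad b_k=(k+1)/\theta.$$

Starting from $P_0=Q_0=1$, set

$$P_{k+1}=P_k-\alpha_kzQ_k,\qquad Q_{k+1}=zQ_k-\bar\alpha_kP_k,\qquad X_N=P_{N-1}-\eta zQ_{N-1}.\tag{6}$$

Then $Q_k(z)=z^k\overline{P_k(1/\bar z)}$. On the closed unit disc, $P_k\ne0$ and $|Q_k|\le|P_k|$. By the theorem of Killip and Nenciu [14], in the form given in [15, section 2.1], $X_N$ has the law prescribed by (1) with $\xi=0$.

The test charge is inserted as in [4]. The variables

$$\gamma_k=\alpha_kQ_k(1)/P_k(1),\qquad\omega=\eta\, Q_{N-1}(1)/P_{N-1}(1)$$

differ from $\alpha_k$ and $\eta$ by phases that depend only on earlier variables. They therefore have the same joint law under $\mathbb P_0$. Moreover,

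$$X_N(1)=(1-\omega)\prod_{k\le N-2}(1-\gamma_k).$$

Let $\mathbb P$ be the measure under which the $\gamma_k$ and $\omega$ are independent, each with its law reweighted by $|1-\cdot|^{\beta\xi}$. The variables $\alpha_k$ and $\eta$ are recovered from them recursively. The test charge contributes the factor $|X_N(1)|^{\beta\xi}$ to (1), so under $\mathbb P$ every $X_N$ has the required law.

Below, constants $C$ may depend on $\beta$, $\xi$ and fixed auxiliary parameters, but not on the parameter $L$ of section 3 unless this is indicated.

For real $s,s'>-1/2$ there is the beta integral [4]

$$\mathbb E_0(1-\gamma_k)^s(1-\bar\gamma_k)^{s'}=\frac{\Gamma(b_k+1)\Gamma(b_k+1+s+s')}{\Gamma(b_k+1+s)\Gamma(b_k+1+s')}=1+O(1/k).$$

It gives $\mathbb E\gamma_k=-\xi/(k+1+\theta+\xi)$. Choose $p_0>1$ with $p_0\beta\xi>-1$. The normalized weight of $\gamma_k$ has $p_0$th moment $1+O(1/k)$ under $\mathbb P_0$, and that of $\omega$ has a finite $p_0$th moment. Hölder's inequality then yields $\mathbb E|\gamma_k|^p\le Ck^{-p/2}$ for every fixed $p\ge2$.

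Let $\mathcal F_m=\sigma(\gamma_0,\dots,\gamma_{m-1})$. The same inequality shows that, if $m<N$ and $N/m$ is bounded, every event $A$ determined by $X_N$ and $\mathcal F_m$ satisfies

$$\mathbb P(A\mid\mathcal F_m)\le C\,\mathbb P_0(A\mid\mathcal F_m)^{1-1/p_0}.\tag{7}$$

Fix $p\ge2$ and $m\ge1$, and write $[\![Y]\!]=\mathbb E(|Y|^p\mid\mathcal F_m)^{1/p}$. Split $\gamma_j$ into its mean and a centred part, and apply the inequalities of Burkholder and Minkowski. For bounded $\mathcal F_j$-measurable variables $Y_j$ this gives

$$\Big[\!\!\Big[\sum_{j=m}^{k-1}\alpha_jY_j\Big]\!\!\Big]\le C\Big(\sum_{j=m}^{k-1}\frac{[\![Y_j]\!]^2}{j}\Big)^{1/2}+C\sum_{j=m}^{k-1}\frac{[\![Y_j]\!]}{j}.\tag{8}$$

The same bound holds with $\bar\alpha_j$ in place of $\alpha_j$.

## 3. Conditional averages

For $\ell\ge1$ put $r_\ell=e^{-1/\ell}$. For a power series $h=\sum h_lz^l$ let

$$\|h\|^2=\sum_l|h_l|^2,\qquad\|h\|_\ell^2=\sum_l|h_l|^2r_\ell^{2l}=\int_{-\pi}^{\pi}|h(r_\ell e^{\mathrm it})|^2\frac{dt}{2\pi}.$$

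The aim of this section is the comparison

$$|a_n|\asymp\|P_m\|/\sqrt m\tag{9}$$

along any sequence with $m\to\infty$ and, for some fixed $\Lambda$,

$$2m<n\le\Lambda m,\qquad n<N-m.\tag{10}$$

I proceed in four steps.

**1) Values inside the disc.** There are a constant $L_0\geq 1$ and a random analytic function $f=X_\infty$ on the open disc such that

$$[\![X_N(z)-P_m(z)]\!]\le C\sqrt{\ell/m}\,|P_m(z)|\qquad(|z|\le r_\ell,\ \ m\ge L_0\ell,\ \ 2m\le N\le\infty).\tag{11}$$

To prove this, fix $K\ge m\ge\ell$ and let $x=\max_{m\le j\le K}[\![P_j(z)]\!]$. By (6),

$$Q_k=z^{k-m}Q_m-\sum_{j=m}^{k-1}z^{k-1-j}\bar\alpha_jP_j,\qquad P_k-P_m=-z\sum_{j=m}^{k-1}\alpha_jQ_j .$$

Since $k/j\le1+(k-j)/\ell$, we have $\sum_{j=m}^{k-1}e^{-(k-1-j)/\ell}/j\le C\ell/k$. Applying (8) to the two identities in turn gives, for $m\le k\le K$,

$$[\![Q_k]\!]\le x\big(e^{-(k-m)/\ell}+C\sqrt{\ell/k}\big),\qquad[\![P_k-P_m]\!]\le Cx\sqrt{\ell/m}.$$

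If $m\ge L_0\ell$ with $L_0$ large, the second bound forces $x\le2|P_m(z)|$, for every $K$. This proves (11) for finite $N$.

Taking one fixed $m$ shows that $\mathbb E|P_k(z)|^2$ is bounded uniformly in $k$ and $|z|\le r_\ell$. Letting $m$ grow then shows that $P_k(z)$ is Cauchy in mean square, uniformly on that disc. The limit $f$ satisfies (11), and $X_N\to f$ in the same sense.

Now integrate the square of (11), with $p=2$, over $|z|=r_\ell$. For any deterministic analytic weight $q$, Markov's inequality gives

$$\mathbb P\Big(\|q(X_N-P_m)\|_\ell>\tfrac12\|qP_m\|_\ell\Big)\le C\ell/m.\tag{12}$$

Since $P_m$ has degree at most $m$, it follows that for $m\ge L\ge L_0$

$$\tfrac23\|f\|_{m/L}\le\|P_m\|\le2e^L\|f\|_{m/L}\quad\text{with probability at least }1-C/L.\tag{13}$$

**2) The limit function.** There are independent standard complex normal variables $\mathcal N_k$ such that

$$f(z)=(1-z)^{-\xi}e^{g(z)},\qquad g(z)=\sqrt\theta\sum_{k\ge1}\frac{\mathcal N_k}{\sqrt k}z^k.\tag{14}$$

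This is a Gaussian limit theorem of a familiar kind (see [8] for $\xi=0$, and compare [7]). I include a short proof by the loop equation method [16].

By step 1 the power sums $\sigma_k=\sum_iz_i^k$, $k\ge1$, converge in probability, because they are polynomials in the coefficients of $X_N$. Let $\Psi$ be a smooth compactly supported function of $\sigma_1,\dots,\sigma_K$, and let $k\le K$. Integrate the total derivative $-\mathrm i\sum_i\partial_{t_i}[(z_i^k-1)\Psi\mathcal P]$ over the torus. The factor $z_i^k-1$ makes each bracket absolutely continuous in $t_i$, as $\beta\xi>-1$. The result is

$$\begin{aligned}0=\mathbb E\Big[&k\sigma_k\Psi+\frac\Psi\theta\Big((N-k)\sigma_k+\sum_{l=1}^{k-1}\sigma_l\sigma_{k-l}+\xi\Big(N+\sigma_k+2\sum_{l=1}^{k-1}\sigma_l\Big)\Big)\\&+\sum_{j\le K}j\Big((\sigma_{k+j}-\sigma_j)\frac{\partial\Psi}{\partial\sigma_j}-(\sigma_{k-j}-\sigma_{-j})\frac{\partial\Psi}{\partial\bar\sigma_j}\Big)\Big],\end{aligned}$$

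where $\sigma_0=N$ and $\sigma_{-j}=\bar\sigma_j$. For $j\neq0$ we have $\mathbb E|\sigma_j|/N\to0$ by bounded convergence. Dividing by $N$, we find that the limiting power sums obey

$$\mathbb E[(\sigma_k+\xi)\Psi]=\theta k\,\mathbb E[\partial\Psi/\partial\bar\sigma_k].$$

These identities and their conjugates say that the limit law, multiplied by $\exp\sum_{k\le K}|\sigma_k+\xi|^2/(\theta k)$, has zero distributional gradient. The limits are therefore independent complex Gaussians with means $-\xi$ and variances $\theta k$. Since $\log X_N=-\sum_k\sigma_kz^k/k$, this proves (14).

**3) Upper bound for one coefficient.** Let $q$ be a deterministic polynomial of degree at most $m$. Let $u_k(l)$ and $v_k(l)$ be the coefficients of $z^l$ in $qP_k$ and $qQ_k$, taken to be zero for $l<0$. Put $\rho=\|qP_m\|=\|qQ_m\|$. By (6),

$$u_k(l)=u_m(l)-\sum_{j=m}^{k-1}\alpha_jv_j(l-1),\qquad v_k(l)=v_m(l-k+m)-\sum_{j=m}^{k-1}\bar\alpha_ju_j(l-k+1+j).\tag{15}$$

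Let $U_k$ and $V_k$ be the maxima, over $l\le\Lambda m$, of the conditional norms of the first and the second sum. Put $G_k=\rho+\sqrt m\max_{m\le j\le k}U_j$.

The second sum has at most $\Lambda m+1$ nonzero terms. They have distinct arguments $l-k+1+j$ and satisfy $j\ge k/(\Lambda+2)$. Hence (8) and the Cauchy–Schwarz inequality give

$$V_k\le CG_k/\sqrt k.$$

Insert the second identity of (15) into the first. The terms $v_m(l-1-j+m)$ contribute at most $C\rho/\sqrt m$ to the right side of (8). Therefore

$$U_k\le\frac{C\rho}{\sqrt m}+C\Big(\sum_{j=m}^{k-1}\frac{G_j^2}{j^2}\Big)^{1/2}+C\sum_{j=m}^{k-1}\frac{G_j}{j^{3/2}}.$$

Since $\sqrt m\sum_{j\ge m}j^{-3/2}\le3$, another use of Cauchy–Schwarz gives

$$G_k^2\le C\rho^2+C\sqrt m\sum_{j=m}^{k-1}j^{-3/2}G_j^2 .$$

The discrete Gronwall inequality now shows that $G_k\le C\rho$ for all $k$.

Under (10), both $u_m(n)$ and $v_m(n-N+m)$ vanish. The coefficient of $z^n$ in $qX_N$ is $u_{N-1}(n)-\eta v_{N-1}(n-1)$. Thus

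$$[\![\,[z^n](qX_N)\,]\!]\le C\|qP_m\|/\sqrt m.\tag{16}$$

The choice $q=1$ gives the upper bound in (9).

For the rest of this section take $q=1$, and write $f=\sum c_lz^l$. For $j\ge m+n$ we have $[\![v_j(n-1)]\!]\le V_j\le C\rho/\sqrt j$. Applying (8) to the tail of the first sum in (15) gives

$$[\![(-1)^na_n-c_n]\!]\le C\rho/\sqrt N\qquad(N>m+n).\tag{17}$$

**4) Lower bound for one coefficient.** By passing to subsequences, it suffices to treat the two cases $N/m\to\infty$ and $N/m$ bounded.

Suppose that $N/m\to\infty$. By (17) it is enough to bound $|c_n|$ from below. Here I use the standard device of conditioning on the low Gaussian modes. Given $\mathcal N_k$ for $k\le n/2$, equation (14) shows that $c_n$ is a constant plus

$$\sum_{n/2<k\le n}\sqrt{\theta/k}\,\mathcal N_kc_{n-k},$$

in which the $c_{n-k}$ are already determined. So $c_n$ is conditionally complex Gaussian, with variance at least $(\theta/n)\sum_{l\le m}|c_l|^2$.

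Apply (12) with $N=\infty$ and $\ell=m/L$, and project onto degrees at most $m$. With probability at least $1-C/L$ this gives $\sum_{l\le m}|c_l|^2\ge\frac14e^{-2L}\rho^2$. As $L$ is arbitrary, $\rho/(\sqrt m\,|c_n|)$ is tight.

Suppose now that $N/m$ is bounded. By (7) it suffices to prove

$$\mathbb P_0\big(|a_n|\le\epsilon\rho/\sqrt m\ \big|\ \mathcal F_m\big)\to0\qquad(\epsilon\to0),\tag{18}$$

uniformly in the indices and in the conditioning. In the rest of this step, expectations are under $\mathbb P_0(\cdot\mid\mathcal F_m)$. We have

$$(-1)^na_n=\sum_{j=m}^{N-1}\Delta_j,\qquad\Delta_j=-\alpha_jv_j(n-1),$$

with $\eta$ replacing $\alpha_{N-1}$. Given the past and $|\alpha_j|$, the increment $\Delta_j$ is uniform on a circle. It can thus be generated by running a complex Brownian motion $B$ until it has moved a distance $|\Delta_j|$. This realizes

$$(-1)^na_n=B_T,\qquad T=\sum_j|\Delta_j|^2e_j.$$

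Each $e_j$ is distributed as the exit time of $B$ from the unit disc, and is independent of the past and of $|\alpha_j|$. By (16) with $\xi=0$, we have $\mathbb E_0T=\mathbb E_0|a_n|^2\le C\rho^2/m$.

For a lower bound on $T$, keep only the indices $j=j(l)=n-1+l$ with $0\le l\le m$ and $u_m(l)\ne0$. They lie in $[m,N-2]$ by (10). Since $Q_j$ is the reversal of $P_j$, we have $|v_j(n-1)|=|u_j(l)|$. Jensen's inequality gives

$$\log\frac{mT}{\rho^2}\ge\sum_l\frac{|u_m(l)|^2}{\rho^2}\Big(\log(m|\alpha_{j}|^2)+\log e_{j}+2\log\Big|\frac{u_{j}(l)}{u_m(l)}\Big|\Big).$$

The first term in the bracket has mean at least $-C$, because $\mathbb P_0(|\alpha_j|^2\le x)\le(b_j+1)x\le Cmx$. The second has a fixed finite mean. The third has nonnegative mean, because the increments of $u_j(l)$ in $j$ are conditionally rotation invariant and $\log|\cdot|$ is subharmonic.

Together with the bound on $\mathbb E_0T$, this yields $\mathbb E_0|\log(mT/\rho^2)|\le C$. By Brownian scaling, the probability in (18) is therefore at most

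$$\frac C{\log A}+\mathbb P_0\Big(\min_{1/A\le t\le A}|B_t|\le\epsilon\Big)$$

for every $A>1$. Planar Brownian motion does not return to the origin, so (18) follows on letting $\epsilon\to0$ and then $A\to\infty$. This establishes (9).

## 4. Gaussian multiplicative chaos

In view of (9) and (13), it remains to analyse $S_\ell=\sqrt\ell\,\|f\|_\ell$. Put

$$w(M)=M^{\xi_c}(1+\log M)^{-\kappa},$$

and let $W$ be a standard real Brownian motion. I show that, as $\ell\to\infty$,

$$S_\ell\asymp w(\ell)\qquad(\xi<\xi_c),\tag{19a}$$

$$\frac{\big(\log(S_\ell/\ell^\xi),\ \log(|f(r_\ell)|/\ell^\xi)\big)}{\sqrt{\beta^{-1}\log\ell}}\xrightarrow{\ \mathrm{law}\ }\Big(\max_{[0,1]}W,\ W_1\Big)\qquad(\xi=\xi_c),\tag{19b}$$

$$S_\ell\asymp|f(r_\ell)|\qquad(\xi>\xi_c).\tag{19c}$$

Only the representation (14) is used.

**1) An interval without a test charge.** Let $M\ge1$, and let $h$ be a continuous centred real Gaussian field on $[0,M]$ with

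$$\Big|\mathbb E\,h(x)h(x')-\frac1\beta\log\frac M{1+|x-x'|}\Big|\le C_0.\tag{20}$$

Put $R=w(M)^{-2}\int_0^Me^{2h}dx$. I claim that, uniformly in $M$ and $h$ for given $C_0$,

$$\lim_{\epsilon\to0}\mathbb P(R\le\epsilon)=0,\qquad\mathbb ER^s\le C\quad\text{for fixed }0<s<\frac1{2\xi_c}.\tag{21}$$

The input is the known behaviour of one reference field. Let $\chi$ be a smooth, even, nonnegative, positive definite function that is supported in $[-1,1]$, nonincreasing on $[0,1]$, and has $\chi(0)=1$. Let $Y$ be the centred Gaussian field with

$$\mathbb E\,Y_t(x)Y_{t'}(x')=\int_0^{\min(t,t')}\chi(e^u(x-x'))\,du .$$

As $M\to\infty$, the variable

$$R_M=\frac M{w(M)^2}\int_0^1e^{\sqrt{2\theta}\,Y_{\log M}(x)}dx$$

converges in law to an almost surely positive and finite limit. This is due to Kahane [17] for $\theta<1$, to Duplantier, Rhodes, Sheffield and Vargas [18] for $\theta=1$, and to Madaule, Rhodes and Vargas [19, Theorem 2.2] for $\theta>1$. Hence $\{\log R_M\}_{M\ge1}$ is tight.

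To obtain moments, choose $A$ such that $\mathbb P(R_M>A)\le1/4$ for all $M$, and let $K$ be an even integer. The field $Y'=Y_{\log KM}-Y_{\log K}$ is independent of $Y_{\log K}$ and has the law of $Y_{\log M}(K\,\cdot)$. Its restrictions to the $K/2$ intervals $[2i/K,(2i+1)/K]$ define independent copies $R^{(i)}$ of $R_M$.

Condition on $Y'$ and apply Jensen's inequality on the interval with the largest $R^{(i)}$. This gives

$$R_{KM}\ge K^{-2\xi_c}e^{\Omega}\max_iR^{(i)},$$

where $\Omega$ is conditionally a centred Gaussian, and so is nonnegative with probability at least $1/2$. Consequently $\mathbb P(\max_iR^{(i)}>AK^{2\xi_c})\le1/2$. By independence, $\mathbb P(R_M>AK^{2\xi_c})\le2/K$. This proves (21) for $R_M$.

The general case follows from Kahane's inequality [17]. It states that the expectation of a convex function, of at most polynomial growth, of $\int e^{H-\mathbb EH^2/2}$ increases when the covariance of the centred Gaussian field $H$ increases pointwise. The covariances of $2h(M\,\cdot)$ and $\sqrt{2\theta}\,Y_{\log M}$ differ by a bounded amount. Either field therefore dominates the other in covariance after an independent Gaussian constant of bounded variance is added to it. The convex functions $e^{-\lambda x}$, with $\lambda\to\infty$, transfer the first part of (21). The convex function $-x^s$ transfers the second; note that $s<1$.

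**2) Summation over distances from the test charge.** I use the decomposition into scales that is customary near an insertion in Liouville theory [13]. Let $J=\lfloor\log\ell\rfloor$, and set

$$A_j=\{\pi e^{-j-1}<|t|\le\pi e^{-j}\}\quad(0\le j<J),\qquad A_J=\{|t|\le\pi e^{-J}\},$$

$$g_j=\operatorname{Re}g(r_{e^j}),\qquad h_j(t)=\operatorname{Re}g(r_\ell e^{\mathrm it})-g_j .$$

The covariance of $\operatorname{Re}g$ is $-\beta^{-1}\log|1-z\bar z'|$. For $k,k'\ge1$ and $|t|\le\pi$, the quantity $|1-r_kr_{k'}e^{\mathrm it}|$ is within constant factors of $1/k+1/k'+|t|$. It follows that

$$\mathbb E\,g_ig_j=\beta^{-1}\min(i,j)+O(1).\tag{22}$$

It also follows that on each of the two halves of $A_j$, in the variable $x=\ell t$, the field $h_j$ satisfies (20). The constant $C_0$ is uniform, and $M$ is within constant factors of $\ell e^{-j}$. So (21) holds for

$$Z_j^2=w(\ell e^{-j})^{-2}\,\ell\int_{A_j}e^{2h_j(t)}dt.$$

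On $A_j$, the factor $|1-r_\ell e^{\mathrm it}|$ is within constant factors of $e^{-j}$. Hence

$$C^{-1}\sum_{j=0}^J\Sigma_j^2\le S_\ell^2\le C\sum_{j=0}^J\Sigma_j^2,\qquad\Sigma_j=\ell^{\xi_c}\,\frac{e^{(\xi-\xi_c)j+g_j}}{(1+J-j)^{\kappa}}\,Z_j.\tag{23}$$

No independence between the factors is needed. For small $s>0$, Cauchy–Schwarz, (21) and (22) give

$$\mathbb E(e^{g_j-g_i}Z_j)^s\le Ce^{s^2|i-j|/\beta}.\tag{24}$$

If $\xi\ne\xi_c$, choose such an $s$ with $s<\min(1,\beta|\xi-\xi_c|)$. Then $S_\ell^s\le C\sum_j\Sigma_j^s$.

For $\xi<\xi_c$, use (24) with $i=0$, together with $(1+J)/(1+J-j)\le1+j$. For some $c>0$ this gives

$$\mathbb E\Big(\frac{S_\ell}{e^{g_0}w(\ell)}\Big)^s\le C\sum_{j\ge0}(1+j)^{\kappa s}e^{-cj}<\infty.$$

The term $j=0$ of (23) supplies the matching lower bound. This proves (19a).

For $\xi>\xi_c$, use (24) with $i=J$ to get

$$\mathbb E\Big(\frac{S_\ell}{\ell^\xi e^{g_J}}\Big)^s\le C\sum_{j\le J}e^{-c(J-j)}\le C.$$

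The term $j=J$ supplies the lower bound. Since $\operatorname{Re}g(r_\ell)-g_J$ has bounded variance, $|f(r_\ell)|\asymp\ell^\xi e^{g_J}$ for every $\xi$. This proves (19c).

For $\xi=\xi_c$, interpolate the values $g_j/\sqrt{J/\beta}$ linearly between the times $j/J$. By (22) the covariances converge to those of $W$, and $\mathbb E(g_i-g_j)^2\le C|i-j|$. These Gaussian processes thus converge in law to $W$ in $C[0,1]$.

A union bound and (21) give $\max_j\log Z_j\le O_P(\log J)$. For fixed $K$, the finitely many variables $\log Z_{\lfloor iJ/K\rfloor}$, $0\le i\le K$, are tight. So (23) implies

$$\max_{0\le i\le K}g_{\lfloor iJ/K\rfloor}-O_P(\log J)\le\log(S_\ell/\ell^\xi)\le\max_jg_j+O_P(\log J).$$

Divide by $\sqrt{J/\beta}$, and let first $\ell\to\infty$ and then $K\to\infty$. This proves (19b).

**3) Return to the coefficients.** If $\ell/\ell'$ is bounded above and away from zero, then $w(\ell)\asymp w(\ell')$ and $|f(r_\ell)|\asymp|f(r_{\ell'})|$. Apply (19) with $\ell=m/L$, use (13), and let $L\to\infty$ after $m\to\infty$. This shows that

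$$\text{(19a)–(19c) hold with }\ell=m\text{ and with }S_\ell\text{ replaced by }\sqrt m\,\|P_m\|.\tag{25}$$

For $N\ge2n$ and $m=\lfloor n/3\rfloor$, condition (10) holds with $\Lambda=4$ once $n$ is large. Then (9) gives $n|a_n|\asymp\sqrt m\,\|P_m\|$.

Finally, $\max_{[0,1]}W$ has the law of $|\mathcal N|$, and $\log|f(r_m)|$ is Gaussian with mean $\xi\log m+O(1)$ and variance $\beta^{-1}\log m+O(1)$. Theorem 1 follows.

## 5. Limit profiles

**1) Normalization and sharpness.** For every $\xi>-1/\beta$, and in both regimes,

$$|D|\asymp|f(r_\nu)|.\tag{26}$$

To see this, apply (11) to $X_N$ and to $f$, with $m=\lfloor N/2\rfloor$. In the edge regime it gives

$$X_N(e^{-y/\nu})/f(e^{-y/\nu})\to1\quad\text{in probability, for each }y>0,\tag{27}$$

which contains (26). In the bulk it shows that $|X_N(e^{-L/N})/f(e^{-L/N})|$ lies in $[1/3,3]$ with probability at least $1-C/L$. By (3), the ratio $X_N(e^{-L/N})/X_N(1)$ converges in law to $e^{-L/2}\zeta(\mathrm iL)$, which is finite and nonzero. As $L$ is arbitrary, (26) follows.

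Fix a compact interval in $I$ and take $m=\lfloor c\nu\rfloor$. If $c>0$ is small and $\Lambda$ is large, (10) holds for all $n$ with $n/\nu$ in a neighbourhood of that interval. For any sequence of such $n$, (9) and (26) give

$$|F_N(n/\nu)|\asymp\sqrt m\,\|P_m\|/|f(r_m)|.\tag{28}$$

By (25), the right side tends to infinity in probability if $\xi<\xi_c$. It also does so if $\xi=\xi_c$, because $\max_{[0,1]}W>W_1$ almost surely. This is the sharpness statement of Theorem 2.

From now on $\xi>\xi_c$. Both sides of (28) are then $\asymp1$.

**2) Tightness.** Fix $0<\mu<\min(1,\xi-\xi_c)$, and define the $\mathcal F_m$-measurable variable

$$\Xi=\sqrt m\,\Big(\|P_m\|+\max_{1\le d\le m}(m/d)^\mu\|(1-z^d)P_m\|\Big).$$

In the disc, $|1-z^d|\le2d^\mu|1-z|^\mu$. With $\ell=m/L$, we therefore have for all $d\le m$

$$\|(1-z^d)P_m\|\le2e^{2L}d^\mu\|(1-z)^\mu P_m\|_\ell .$$

Apply (12) with $q=1$ and with $q=(1-z)^\mu$. With probability at least $1-C/L$,

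$$\Xi\le C_L\sqrt\ell\,\big(\|f\|_\ell+\ell^\mu\|(1-z)^\mu f\|_\ell\big).$$

The function $(1-z)^\mu f$ is of the form (14) with charge $\xi-\mu$, which still exceeds $\xi_c$. So (19c) applies to both terms. Together with (26), it gives $\Xi=O_P(|D|)$.

Next use (16) with $q=1$ and with $q=1-z^d$. For $\widetilde F_N=DF_N/\Xi$ and every $p\ge2$, it gives

$$\mathbb E|\widetilde F_N(x)|^p\le C,\qquad\mathbb E|\widetilde F_N(x)-\widetilde F_N(x')|^p\le C|x-x'|^{\mu p}$$

on the chosen interval. The second bound is obtained first for grid points at most $m$ steps apart. It extends to larger distances by the first bound, and to all points by linear interpolation.

By Kolmogorov's criterion, the Hölder norms of $\widetilde F_N$ of any order below $\mu$ are tight. Since $\Xi/|D|$ is tight, the same holds for $F_N$. Thus $(F_N)$ is tight for locally uniform convergence on $I$, and every limit point has the stated regularity. By (28), every limit point is almost surely nonzero at any given $x\in I$.

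**3) Identification of the limit.** For every complex $y$,

$$\frac{X_N(e^{-y/\nu})}D=\frac1\nu\sum_nF_N(n/\nu)e^{-yn/\nu}.\tag{29}$$

To pass to the limit in this Riemann sum, we must control the ends of $I$. In the bulk, $\|X_N\|\le2\|P_{N-1}\|$, so (25) and (26) give

$$\frac1N\sum_n|F_N(n/N)|^2=\frac{N\|X_N\|^2}{|D|^2}=O_P(1).$$

In the edge regime, (12) with $m=\lfloor N/2\rfloor$ gives $\|X_N\|_\nu\le3\|f\|_\nu$ with probability tending to one. Hence, by (19c) and (26),

$$\frac1\nu\sum_n|F_N(n/\nu)|^2e^{-2n/\nu}=\frac{\nu\|X_N\|_\nu^2}{|D|^2}=O_P(1).$$

Let $F$ be a limit point. By Fatou's lemma, $F\in L^2(0,1)$ in the bulk and $e^{-x}F\in L^2(0,\infty)$ at the edge, almost surely.

Take $y=-\mathrm i\lambda$ with $\lambda$ real in the bulk, and $y>1$ at the edge. By Cauchy–Schwarz, the part of (29) outside a compact interval is small in probability for large $N$ when that interval nearly exhausts $I$. Along the subsequence, (29) therefore converges in law to $\int_IF(x)e^{-yx}dx$, jointly for finitely many $y$.

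In the bulk, comparison with (3) gives (4). At the edge, (27) and (14) show that the left side of (29) equals

$$y^{-\xi}\exp\big(g(e^{-y/\nu})-g(e^{-1/\nu})\big)$$

up to a factor that tends to $1$ in probability. The exponent is a circularly symmetric complex Gaussian process in $y$. Its covariance tends to

$$\theta\log\frac{(y+1)(y'+1)}{2(y+y')}=\theta\int_0^\infty(e^{-yu}-e^{-u})(e^{-y'u}-e^{-u})\frac{du}u,$$

and this gives (5).

The transforms at $\lambda\in2\pi\mathbb Z$, or at $y=2,3,\dots$, are inner products with a complete system in the relevant $L^2$ space. They therefore determine $F$ measurably, and all limit points have the same law. Hence $F_N$ converges in law, and Theorem 2 is proved.
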